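\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Stein Phenomenon for Rank Correlation Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether rank correlation coefficients can be improved, under squared error loss, for all absolutely continuous distributions at once. We show that the sample Spearman correlation matrix can. If there are at least eight variables and the sample size exceeds an absolute constant, then some other rank estimator has strictly smaller risk at every such distribution. The proof is nonconstructive. This is a Stein phenomenon, because every entry of the matrix is admissible. In fact, for two variables and any sample size $n\geq2$, the coefficients of Spearman, Kendall and Stepanov are admissible estimators of every dependence measure with values in $[-1,1]$ that tends to $\pm1$ at the Fr\'echet bounds. The sample Kendall matrix shows no Stein phenomenon: it is admissible in every dimension and for every $n\geq2$.
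\end{abstract}

\section{Introduction}

Let $Z_1,Z_2,\ldots$ be independent random vectors in $\R^d$ whose common distribution function $F$ has continuous marginals. We observe the first $n\geq2$ of them. For $d=2$ write $Z_i=(X_i,Y_i)$, let $Y_{[1]},\ldots,Y_{[n]}$ be the concomitants of the ordered $X$'s, and put $I_{ji}=I(Y_{[j]}\leq Y_{[i]})$. A weight function $w$ defines the rank correlation coefficient
\begin{equation}\label{delta}
\delta_{n,w}=\frac{2\sum_{j<i}w(i-j)I_{ji}}{\sum_{j<i}w(i-j)}-1 .
\end{equation}
The weight $w(k)=1$ gives the Kendall coefficient $\tau_n$. By an identity of Durbin and Stuart (1951), $w(k)=k$ gives the Spearman coefficient $\rho_{n,S}$. The weight $w(k)=n+1-k$ gives the coefficient $\tilde r_n=(3\tau_n-\rho_{n,S})/2$ of Stepanov (2025a), and $w(k)=n-k$ gives the coefficient $r_n$ of Stepanov (2025b).

For general $d$, let $s_{ij}=\sgn(Z_i-Z_j)$, with signs taken coordinatewise, and let $R_i=\sum_{j=1}^n s_{ij}$. Thus $R_i$ is twice the centered vector of ranks of $Z_i$. The sample Spearman and Kendall matrices are
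$$
\bS_n=\frac{3}{n^3-n}\sum_{i=1}^nR_iR_i^{\top},\qquad
\bK_n=\frac{1}{n(n-1)}\sum_{i\neq j}s_{ij}s_{ij}^{\top}.
$$
They estimate the theoretical matrices
$$
\bS=3E\,s_{12}s_{13}^{\top},\qquad \bK=E\,s_{12}s_{12}^{\top}.
$$

Stepanov (2025a, 2025b) asked which coefficient measures dependence best, and designed $r_n$ to be more accurate than the classical coefficients. In his examples $r_n$ has the smallest variance, except under strong dependence. Other comparisons, made asymptotically or within particular models, are due to Xu et al.\ (2013), Koike and Hofert (2020) and Pinelis (2022). These comparisons lead to a basic question. Are the exceptions unavoidable, or can a classical coefficient be improved for all distributions at once? In other words, are the classical coefficients admissible?

The closest admissibility results known to us concern other functionals. They include the work of Cohen and Kuo (1985) and Brown (1988) on the distribution function, of Meeden, Ghosh and Vardeman (1985) on stepwise Bayes nonparametric estimators, and of Yu and Govindarajulu (1995) on the Mann--Whitney statistic. Stein (1956) discovered that estimators which are admissible separately may be inadmissible jointly. Gutmann (1982) showed that this cannot happen when independent problems with finite sample spaces are combined. Ranks take finitely many values, but the entries of a correlation matrix are dependent, so his theorem does not decide our question. Nor can $\bS_n$ be improved by projecting it onto the parameter set, since it is always the Spearman matrix of some distribution; see Wang and Zhang (2026).

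We show that the answer depends on both the coefficient and the dimension. For $d=2$, none of $\rho_{n,S},\tau_n,\tilde r_n,r_n$ can be improved uniformly. For $d\geq8$ and large $n$, the Spearman matrix can. The Kendall matrix never can. Section~2 contains the statements and two examples. The proofs are collected in Section~3 (Appendix).

\section{Admissibility, Results and Examples}

An estimator is any measurable function of the sample. A {\it rank estimator} depends only on the {\it pattern} $\pi=(s_{ij})_{i,j\leq n}$, or equivalently on the ranks. The risk of an estimator $T$ of $\theta(F)$ is $E_F\|T-\theta(F)\|^2$, where $\|\cdot\|$ is the absolute value or the Frobenius norm. We call $\delta$ {\it admissible} if every estimator whose risk is at most that of $\delta$ for all absolutely continuous $F$ equals $\delta$ almost everywhere. The competitors need not be rank estimators.

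\medskip\noindent{\bf Dependence Measures}\ Let $d=2$, and let $C^+(u,v)=\min(u,v)$ and $C^-(u,v)=\max(u+v-1,0)$ be the Fr\'echet bounds. By a {\it dependence measure} we mean any functional $\theta(F)\in[-1,1]$ of absolutely continuous distributions such that $\theta(F_L)\to\pm1$ whenever the copulas of $F_L$ converge to $C^{\pm}$. The theoretical coefficients $\rho_S$, $\tau$ and $r=(3\tau-\rho_S)/2$ are examples.

\subsection{Results}

\begin{theorem}\label{thS}
There is an absolute constant $n_0$ such that $\bS_n$ is an inadmissible estimator of $\bS$ for all $n\geq n_0$ and $d\geq8$. More precisely, there is a rank estimator $T$, whose values are correlation matrices, such that
$$
E_F\|T-\bS\|^2\leq E_F\|\bS_n-\bS\|^2
$$
for every $F$ with continuous marginals. The inequality is strict for every absolutely continuous $F$.
\end{theorem}

For two variables no such improvement exists, whichever measure is regarded as the true strength of dependence.

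\begin{theorem}\label{th2}
Let $d=2$ and $n\geq2$. Let $w(k)=\alpha+\beta k$ be nonnegative on $[0,n]$ and not identically zero. Then $\delta_{n,w}$ is an admissible estimator of every dependence measure. In particular, this holds for $\rho_{n,S}$, $\tau_n$, $\tilde r_n$ and $r_n$.
\end{theorem}

The next statement concerns the criterion used by Stepanov (2025b), the variance.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th2}, let $T$ be a statistic with values in $[-1,1]$ that equals $1$ on increasing samples and $-1$ on decreasing samples. If $Var_F(T)\leq Var_F(\delta_{n,w})$ for all absolutely continuous $F$, then $T=\delta_{n,w}$ almost everywhere.
\end{corollary}

\begin{theorem}\label{thK}
For all $n\geq2$ and $d\geq2$, the matrix $\bK_n$ is an admissible estimator of $\bK$.
\end{theorem}

\begin{remark}
Each off-diagonal entry of $\bS_n$ is admissible even against estimators $T$ that use all $d$ variables. To see this, let the other $d-2$ variables be independent normal noise, and let $T^*$ be the average of $T$ over this noise. The risk of $T$ exceeds that of $T^*$ by $E(T-T^*)^2$, and Theorem~\ref{th2} applies to $T^*$. So the gain in Theorem~\ref{thS} comes only from estimating the entries together.
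\end{remark}

\subsection{Examples}

\noindent{\bf Example~2.1}\ Theorem~\ref{thS} rests on one configuration of four points in $\R^8$. Put
$$
v(x,y,z)=(x+2y,\ x-2y,\ y+2z,\ y-2z,\ z+2x,\ z-2x,\ 2x+y,\ 2y+z)^{\top}
$$
and
$$
v_1=v(1,1,1),\quad v_2=v(1,-1,-1),\quad v_3=v(-1,1,-1),\quad v_4=v(-1,-1,1).
$$
These are the vectors $R_1,\ldots,R_4$ of the four-point pattern $\sigma$ in Table~2.1. They sum to zero and span the three-dimensional space $V=v(\R^3)$.

\begin{center}
{\em Table~2.1 Ranks of the four points of $\sigma$ in the eight coordinates.}

\vspace*{1ex}
\begin{tabular}{|c|cccccccc|}
\hline
point 1&4&2&4&2&4&2&4&4\\
point 2&2&4&1&3&3&1&3&1\\
point 3&3&1&2&4&1&3&2&3\\
point 4&1&3&3&1&2&4&1&2\\
\hline
\end{tabular}
\end{center}

We shall see that, for large $n$, a correction of $\bS_n$ on samples containing $\sigma$ lowers the risk at every absolutely continuous $F$. If no such correction existed, $\bS_n$ would be a posterior mean on these samples. The prior would then have to be carried by matrices with ranges in a bounded number of five-dimensional spaces, whereas $\sigma$ forces it to explore six dimensions.

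\medskip\noindent{\bf Example~2.2}\ The coefficients $\rho_{n,S},\tau_n,\tilde r_n,r_n$ equal $\lambda\tau_n+(1-\lambda)\rho_{n,S}$ with $\lambda=0,\ 1,\ 3/2,\ 3n/(2n-1)$, respectively. They are distinct for $n\geq3$. By Corollary~\ref{cor}, for every $n\geq3$, each of them has strictly smaller variance than any other given one at some absolutely continuous distribution. Exceptions like those found by Stepanov (2025b) in the normal and Pareto models therefore cannot be removed by a better choice of nonnegative weights in (\ref{delta}).

\medskip\noindent{\bf Conclusion}\ The Spearman and Kendall coefficients are both admissible for two variables, but for $d\geq8$ and large $n$ only the Kendall matrix remains admissible. Our proof of Theorem~\ref{thS} is an existence proof, and we estimate neither $n_0$ nor the size of the gain. We leave open the Spearman matrix for $3\leq d\leq7$ and the matrix of the coefficients $r_n$ for $d\geq3$.

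\section{Appendix}

A {\it sign vector} has all coordinates equal to $\pm1$. Points are {\it tie-free} if no two of them agree in any coordinate. The set of copulas is compact under weak convergence. The probability of each pattern is a continuous function of the copula, since ties have probability zero. Hence $\bS$ and $\bK$ are continuous too.

Under an absolutely continuous $F$, every pattern of $k$ points has positive probability. Indeed, take a small cube around a density point of the set where the density of $F$ is positive. Then all $k^d$ of its congruent subcubes have positive mass.

\medskip
The proof of Theorem~\ref{thS} uses two propositions.

\begin{proposition}\label{span}
A subspace $W\subset\R^8$ that is spanned by sign vectors and contains $V$ has dimension at least $6$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{span}]
For a vector $s$ and $i=1,2,3$, put
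$$
A_i=\frac{s_{2i-1}+s_{2i}}2,\qquad B_i=\frac{s_{2i-1}-s_{2i}}2,\qquad \mu_i=B_i-2A_{i+1}\quad(A_4=A_1).
$$
Let $V'$ and $W'$ be the projections of $V$ and $W$ onto the first six coordinates. Then $V'$ is the kernel of $\mu:\R^6\to\R^3$.

For a sign vector, one of $A_i,B_i$ is $\pm1$ and the other is zero. Call the vector {\it even} if all $B_i$ vanish, {\it odd} if all $A_i$ vanish, and {\it mixed} otherwise. Even vectors have $\mu=(\pm2,\pm2,\pm2)$ and odd vectors have $\mu=(\pm1,\pm1,\pm1)$. A mixed vector has exactly one zero among the $\mu_i$. If $\mu_3=0$, then
\begin{equation}\label{mixed}
A_1=B_3=0,\qquad (|\mu_1|,|\mu_2|)\in\{(1,2),(3,2),(1,1),(1,3)\},
\end{equation}
and the other two cases follow by cyclic shifts. In all cases $\mu$ determines the sign vector of $\R^6$. From now on we count sign vectors up to sign. Each of the four diagonal lines $\R(1,\pm1,\pm1)$ contains the images of one even and one odd vector. Any other line through the origin contains at most one image.

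Suppose that $\dim W\leq5$. The space $W'$ is spanned by sign vectors and has dimension at least $3$, so $\mu(W')$ is not contained in a line. Hence $\mu(W')$ is a plane $\gamma^{\perp}$, $\dim W'=5$, and the projection is injective on $W$. We distinguish three cases.

If $\gamma$ has one nonzero entry, then the sign vectors of $W'$ span at most four dimensions by (\ref{mixed}). This is impossible.

If $\gamma$ has three nonzero entries, the plane contains at most one diagonal line, because two diagonal directions differ, up to sign, in a single coordinate. Also, for each $i$, there is at most one mixed vector in $W'$ with $\mu_i=0$. To reach five vectors we need the diagonal and all three mixed vectors. By (\ref{mixed}), the ratios $|\gamma_1/\gamma_2|$, $|\gamma_2/\gamma_3|$, $|\gamma_3/\gamma_1|$ then belong to $\{2,2/3,1,3\}$. Their product is $1$, so they all equal $1$. But then no diagonal line is orthogonal to $\gamma$.

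So $\gamma$ has exactly one zero entry, say $\gamma_i$. A mixed vector of $W'$ must then have $\mu_i=0$, so there is at most one. A plane contains at most two diagonal lines. Thus $W$ has a basis of sign vectors consisting of one mixed vector and two pairs $(s,s')$, where $s$ is even, $s'$ is odd and $\mu(s+2s')=0$.

For such a pair, injectivity gives $s+2s'=v(x,y,z)$, where $A(s)=(x,y,z)\in\{\pm1\}^3$ and $B(s')=(y,z,x)$. The last two coordinates of this equation give $s'_7=x$ and $s'_8=y$. Therefore the identities
$$
s_7=A_2+B_3,\qquad s_8=A_3+B_1
$$
hold for both odd basis vectors. They also hold on $V$. Since $V$ and the two odd vectors span $W$, they hold on $W$. For a sign vector they force $|A_2|=|A_3|$ and $|A_3|=|A_1|$. So $W$ contains no mixed vector, a contradiction.
\end{proof}

Let $d=8$ and $N=n-4$. We condition on the first four observations. Let $\Xi$ be the compact set of pairs $\xi=(C,z)$, where $C$ is a copula and $z=(z_1,\ldots,z_4)$ are points of $[0,1]^8$ that are weakly ordered according to $\sigma$ in every coordinate. Under $\xi$, the sample consists of $z_1,\ldots,z_4$, with ties among them resolved by $\sigma$, followed by $N$ independent {\it free} points with law $C$. The probability $q_\xi(\pi)$ of each pattern is continuous in $\xi$.

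\begin{proposition}\label{noprior}
For all sufficiently large $n$, there is no finitely supported prior on $\Xi$ such that
\begin{equation}\label{bayes}
E[\bS(C)\mid\pi]=\bS_n(\pi)
\end{equation}
for every pattern $\pi$ of positive probability.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{noprior}]
Suppose that such a prior exists, and index its atoms $\xi_t=(C_t,z^t)$ by $t$. We say that $t$ {\it generates} $\pi$ if $q_{\xi_t}(\pi)>0$. All constants implied by $O(\cdot)$ in this proof are absolute.

Let $U_t$ be the range of $\bS(C_t)$. Let $W_t$ be the span of the values that the sign vector of two free points takes with positive probability under $C_t$. The formula $\bS=3E\,s_{12}s_{13}^\top$ shows that $U_t\subset W_t$. The range of a sum of positive semidefinite matrices is the sum of their ranges. So (\ref{bayes}) gives, for every generated pattern,
\begin{equation}\label{ranges}
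\mathrm{span}(R_1,\ldots,R_n)=\sum_{t\ \mathrm{generates}\ \pi}U_t .
\end{equation}
A {\it cell} of $t$ is a set $\{x:\sgn(z^t_i-x)=b_i,\ i\leq4\}$ of positive $C_t$-measure, where $b_1,\ldots,b_4$ are sign vectors.

\smallskip
{\it Step 1. Every $U_t$ lies in one of at most $2^{40}$ subspaces of dimension at most $5$.}

Fix a cell of $t$. By Ramsey's theorem, every sufficiently large tie-free set in this cell contains $N$ points that can be numbered so that $s_{jk}=c$ for all $j>k$, for a single sign vector $c$. By exchangeability, $t$ generates a pattern in which the free points lie in this cell and form such a chain. For this pattern,
$$
R_i=v_i+Nb_i\quad(i\leq4),\qquad R_{4+j}=-\frac1N\sum_{i=1}^4R_i+(2j-N-1)c\quad(j\leq N).
$$
By (\ref{ranges}), $U_t\subset\mathrm{span}(v_1+Nb_1,\ldots,v_4+Nb_4,c)$. There are $2^{40}$ choices of the five sign vectors.

\smallskip
{\it Step 2. Some $W_t$ has dimension at least $6$.}

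Choose $t$ so that $W=W_t$ has the largest dimension, and fix any cell of $t$. Then $t$ generates a pattern in which the sign vectors among the first $16$ free points span $W$ and the other free points lie in this cell. Every $t'$ that generates this pattern has $W_{t'}\supset W$, and hence $W_{t'}=W$. By (\ref{ranges}),
$$
R_i=v_i+e_i+(N-16)b_i\in W\qquad(i\leq4),
$$
where $e_i$ is the sum of the sign vectors from $z_i^t$ to the first $16$ free points.

It follows that the distance from $b_i$ to $W$ is $O(1/n)$. There are only finitely many sign vectors and subspaces spanned by them, so $b_i\in W$ once $n$ exceeds an absolute constant. This holds for every cell of $t$. Hence $e_i\in W$, and then $v_i\in W$. Proposition~\ref{span} gives $\dim W\geq6$.

\smallskip
{\it Step 3. For every generated $\pi$ there is an atom $t'$ with $\|\bS(C_{t'})-\bS_n(\pi)\|=O(n^{-1/2})$.}

Let $\pi'$ be the pattern of the first $n-3$ points, and let $h=3s_{n,n-1}s_{n,n-2}^{\top}$. Given the atom and $\pi'$, the mean of $h$ is $\bS(C)$. Moreover, $h$ is a function of $\pi$. Using these two facts and (\ref{bayes}), we get for each entry $(a,b)$
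$$
Var(\bS(C)_{ab}\mid\pi')=Cov(\bS(C)_{ab},h_{ab}\mid\pi')=Cov((\bS_n)_{ab},h_{ab}\mid\pi').
$$
The pattern $\pi'$ determines $\bS_n$ up to $O(1/n)$, and $|h_{ab}|=3$. So this variance is $O(1/n)$. Also, $E[\bS(C)\mid\pi']=E[\bS_n\mid\pi']$ is within $O(1/n)$ of $\bS_n(\pi)$. The claim follows.

\smallskip
{\it Step 4. The contradiction.}

Take $t$ and $W$ from Step~2. Choose tie-free points $x_1,\ldots,x_{16}$ in the support of $C_t$ such that the vectors $c_{jk}=\sgn(x_j-x_k)$ span $W$. For a probability vector $p=(p_1,\ldots,p_{16})$ and a unit vector $\lambda\in W$, put
$$
f(\lambda,p)=\sum_jp_j\Big(\sum_kp_k\lambda^{\top}c_{jk}\Big)^2 .
$$
The atom $t$ generates a pattern $\pi$ with $Np_j+O(1)$ free points in a small neighborhood of each $x_j$. Sign vectors within a group cancel. So the average of $R_i$ over the $j$th group, if this group is nonempty, is $n\sum_kp_kc_{jk}+O(1)$. By Jensen's inequality,
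$$
\lambda^{\top}\bS_n(\pi)\lambda\geq3f(\lambda,p)-O(1/n).
$$
Since $\dim W\geq6$, for each subspace from Step~1 we can choose a unit vector $\lambda_u\in W$ orthogonal to it, $u\leq2^{40}$. Every matrix $\bS(C_{t'})$ annihilates one of these vectors. Step~3 now gives
\begin{equation}\label{small}
\max_p\min_uf(\lambda_u,p)=O(n^{-1/2}).
\end{equation}

On the other hand, for each unit vector $\lambda\in W$, at least one of the linear forms $p\mapsto\sum_kp_k\lambda^\top c_{jk}$ is nonzero. By choosing $p$ with positive entries outside finitely many hyperplanes, we see that the left side of (\ref{small}) is positive for every $2^{40}$-tuple of unit vectors of $W$. It is a continuous function of the tuple, and there are finitely many possible arrays $(c_{jk})$. By compactness it is bounded below by a positive absolute constant. This contradicts (\ref{small}) for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thS}]
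Let first $d=8$. We apply the separation argument familiar from complete class theorems. The arrays
$$
\big(q_\xi(\pi)[\bS(C)-\bS_n(\pi)]\big)_\pi,\qquad \xi\in\Xi,
$$
form a compact subset of a finite-dimensional space. Its convex hull is compact and, by Proposition~\ref{noprior}, does not contain zero. Hence there are matrices $g(\pi)$ such that
$$
\sum_\pi q_\xi(\pi)\langle g(\pi),\bS(C)-\bS_n(\pi)\rangle\geq1\qquad\mbox{for all }\xi\in\Xi .
$$
Let $\mathcal A$ be the event that $Z_1,\ldots,Z_4$ have pattern $\sigma$, and put $g=0$ outside $\mathcal A$. Transform the marginals to uniform ones and condition on $Z_1,\ldots,Z_4$. With $\varepsilon=1/\max\|g\|^2$, we obtain
$$
E_F\|\bS_n+\varepsilon g-\bS\|^2-E_F\|\bS_n-\bS\|^2\leq(\varepsilon^2\max\|g\|^2-2\varepsilon)P_F(\mathcal A)=-\varepsilon P_F(\mathcal A).
$$
The right side is negative for absolutely continuous $F$. For $d>8$, apply this correction to the block of the first eight variables. Finally, project onto the closed convex set of correlation matrices. This does not increase the distance to $\bS$.
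\end{proof}

\medskip
For Theorems~\ref{th2} and~\ref{thK} we reduce an arbitrary competitor to one with a finite sample space. The reduction is in the spirit of Yu and Chow (1991); see also Moran, Snir and Manber (1985) for order invariance via Ramsey's theorem. After the reduction we treat the simplest outcomes first, as in the stepwise Bayes method of Hsuan (1979) and Brown (1981).

Let $z_1,\ldots,z_M\in\R^d$ $(M\geq n)$ be tie-free. Surround them by cubes whose projections on each axis are disjoint. Let $P=P(p;C_1,\ldots,C_M)$ be the law that puts mass $p_i$ on the $i$th cube and spreads it there as a rescaled copy of the copula $C_i$. The {\it outcome} of a sample from $P$ is $\omega=(\iota,\pi)$, where $\iota_j$ is the number of the cube containing $Z_j$.

\begin{proposition}\label{reduce}
Let $g$ be a bounded measurable function on $(\R^d)^n$ with values in a Euclidean space, and let $z=(z_1,\ldots,z_n)$ be a Lebesgue point of $g$. There is a function $\bar g(\omega)$, equal to $g(z)$ when $\iota=(1,\ldots,n)$, with the following property. For every $P$ as above there are absolutely continuous laws $F_L$ whose copulas converge to that of $P$, and under which $(\pi,g)$ converges in distribution to $(\pi,\bar g)$ under $P$.
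\end{proposition}

\begin{proof}[Proof of Proposition~\ref{reduce}]
Fix $L\geq n$. For each $i\leq M$ and $a\leq d$, draw a set of $L'$ independent uniform numbers from $(z_{ia}-\eta,z_{ia}+\eta)$. These sets define a grid near each $z_i$. Almost surely, every tie-free sample of $n$ grid points is a Lebesgue point of $g$. For fixed $L'$ and small $\eta$, with positive probability all such samples with $\iota=(1,\ldots,n)$ satisfy $\|g-g(z)\|<1/L$. Fix grids with both properties.

Divide the range of $g$ into finitely many parts of diameter at most $1/L$. A tie-free sample with a given outcome is determined by choosing a subset of prescribed size from each of the $Md$ sets. The product Ramsey theorem (Graham, Rothschild and Spencer (1990), Section~5.1) says that a finite coloring of such choices is constant on suitable $L$-element subsets, provided $L'$ is large enough. The required $L'$ does not depend on the coloring, and hence not on $\eta$. Applying the theorem to each outcome in turn, we reduce all the sets to $L$ elements so that, on tie-free samples, $g$ is within $1/L$ of a function $g_L(\omega)$. Pass to a subsequence along which $g_L$ converges, and call the limit $\bar g$.

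Given $P$, choose $L$ tie-free points in the $i$th reduced grid whose empirical copula tends to $C_i$ as $L\to\infty$. Let $F_L$ spread mass $p_i/L$ uniformly over a small cube around each of these points. The copulas of $F_L$ converge to that of $P$, and the laws of the outcomes converge as well. With probability $1-O(n^2/L)$ the observations fall in distinct small cubes. If these cubes are small enough, the Lebesgue property gives $g-g_L(\omega)\to0$ in probability.
\end{proof}

We use this proposition as follows. Let the rank estimator $\delta$ and the target $\theta$ have entries in $[-1,1]$. Suppose that $T$ has risk at most that of $\delta$ for all absolutely continuous $F$, and differs from $\delta$ on a set of positive measure. Truncate the entries of $T$ to $[-1,1]$. This does not increase the risk. The result still differs from $\delta$ on a set of positive measure, for otherwise $T$ would be strictly worse than $\delta$ under any positive density.

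So we may assume that $g=T-\delta$ is bounded. Choose a tie-free Lebesgue point $z$ with $g(z)\neq0$. Proposition~\ref{reduce} gives, for every $P$,
\begin{equation}\label{dom}
E_P\big[\|\bar g\|^2+2\langle\bar g,\delta-\bar\theta\rangle\big]\leq0,
\end{equation}
where $\bar\theta$ is a limit point of $\theta(F_L)$. Moreover, $\bar g\neq0$ when $\iota=(1,\ldots,n)$. In each of the two theorems we derive a contradiction from this.

\begin{proof}[Proof of Theorem~\ref{th2}]
Take $M=n+2$. Place $z_{n+2}$ above and to the left of $z_1,\ldots,z_n$, and place $z_{n+1}$ below and to the left of all the other points. Let $C_{n+2}=C^-$ and $C_i=C^+$ for $i\leq n+1$. For $y>0$, let $p$ be proportional to
$$
\big(\varepsilon^{n+1},\ \varepsilon^{(n+1)^2},\ \ldots,\ \varepsilon^{(n+1)^n},\ 1,\ y\big).
$$
Let $k_i$ be the number of observations in the $i$th cube. Among the possible outcomes with $\bar g\neq0$, consider those minimizing $\sum_{i\leq n}k_i(n+1)^i$. They all have the same $k_1,\ldots,k_n$. Put $m=k_1+\cdots+k_n$ and write $j=k_{n+2}$.

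The total weight of the pairs among $x$ consecutive positions is
$$
\Phi(x)=\alpha\,\frac{x(x-1)}2+\beta\,\frac{x^3-x}6 .
$$
So on these outcomes $\delta_{n,w}=1-2D(j)$, where
$$
D(j)=\frac{\Phi(j+m)-c}{\Phi(n)}
$$
and $c\in[0,\Phi(m)]$ is the weight of the concordant pairs among the $m$ points in the first $n$ cubes. On the integers $0\leq j\leq n-m$, the function $D$ is nondecreasing with values in $[0,1]$. Put $J=2n-m$. Since $\Phi(2n)-2\Phi(n)=n^2w(n)\geq0$, we have $D(J)\geq1$.

Divide (\ref{dom}) by the lowest power of $\varepsilon$, and let $\varepsilon\to0$ along a sequence on which $\bar\theta$ converges, say to $1-2q(y)$. We obtain
\begin{equation}\label{one}
\sum_jy^j\big[G_j+4g_j(q(y)-D(j))\big]\leq0\qquad(y>0).
\end{equation}
Here $g_j$ and $G_j$ are the sums of $\bar g$ and $\bar g^2$ over the minimizing outcomes with $k_{n+2}=j$, multiplied by the same positive constant depending on $j$. We have $0\leq q\leq1$. By the definition of a dependence measure, $q(y)\to0$ as $y\to0$ and $q(y)\to1$ as $y\to\infty$.

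Let $j_0$ and $j_1$ be the smallest and largest $j$ with $G_j>0$. Letting $y\to0$ in (\ref{one}) gives $g_{j_0}>0$ and $D(j_0)>0$. Letting $y\to\infty$ gives $g_{j_1}<0$.

We claim that there is a nonnegative measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{mellin}
\frac1{D(j)}=\int t^j\,\nu(dt)\qquad(j_0\leq j\leq J).
\end{equation}
Put $\varphi=\Phi-c$ and $x_0=j_0+m$. It suffices to show that $1/\varphi$ is the two-sided Laplace transform of a nonnegative measure on the interval $[x_0,2n]$. Products of such transforms are again such transforms. They include $1/(x-\xi)$ for $\xi<x_0$ and $1/(\xi-x)$ for $\xi>2n$. We have $\varphi(0)=\varphi(1)\leq0$, $\varphi(x_0)>0$ and $\varphi(2n)>0$. Hence $\varphi$ has a root $\xi\in[1,x_0)$.

If $\beta\leq0$, there is a second root in $(-\infty,0]$, and for $\beta<0$ there is a third root in $(2n,\infty)$. This proves the claim for $\beta\leq0$.

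If $\beta>0$, then $\varphi'>0$ on $[1,\infty)$ and the three roots sum to $-3\alpha/\beta\leq0$. If the other two roots are real, they are less than $1$, and the claim follows. Otherwise they are $\eta\pm i\zeta$ with $\eta<0<\zeta$. Then $1/\varphi$ is a positive multiple of the Laplace transform of
$$
u\mapsto e^{\xi u}\int_0^ue^{-(\xi-\eta)v}\sin(\zeta v)\,dv\qquad(u>0).
$$
This function is nonnegative, because the factor in front of the sine decreases. This proves (\ref{mellin}).

Now let $H(y)=\sum_jg_jD(j)y^j$. By (\ref{one}) and (\ref{mellin}),
\begin{equation}\label{max}
H(y)>q(y)\int H(ty)\,\nu(dt)\qquad(y>0).
\end{equation}
The function $H(y)/y^J$ is positive near zero and tends to zero from below as $y\to\infty$. It therefore attains a negative minimum $-\kappa$ at some $y_0$. Then
$$
q(y_0)\int H(ty_0)\,\nu(dt)\geq-\kappa y_0^J\,\frac{q(y_0)}{D(J)}\geq-\kappa y_0^J=H(y_0),
$$
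which contradicts (\ref{max}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The probability of an increasing (decreasing) sample tends to $1$ as the copula tends to $C^+$ (to $C^-$). So $\theta(F)=E_FT$ is a dependence measure. We have
$$
E(T-\theta)^2=Var(T)\leq Var(\delta_{n,w})\leq E(\delta_{n,w}-\theta)^2,
$$
and Theorem~\ref{th2} applies.
\end{proof}

\medskip
For Theorem~\ref{thK} we build priors from nested Chinese restaurant processes, which are a sampling form of the cascades of Ruelle (1987). Let $c_1,\ldots,c_Q$, where $Q=2^{d-1}$, be the sign vectors with first coordinate $1$. Consider partitions $\mathcal P_0,\ldots,\mathcal P_Q$ of a set of labels, each refining the previous one, such that $\mathcal P_0$ has one block and $\mathcal P_Q$ consists of singletons. Order linearly the children of every block. If $u$ and $v$ are first separated in $\mathcal P_l$, put $s_{uv}=\pm c_l$ according to the order of their blocks. In each coordinate this defines a lexicographic order, so we obtain a pattern. We call such patterns {\it nested}. A nested pattern determines its partitions and orders.

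\begin{proposition}\label{cascade}
Let $0<a_0<a_1<\cdots<a_Q=1$. There is a random copula $C$ such that, for every $k\geq1$, the patterns of $k$ observations that have positive marginal probability are exactly the nested ones, and for each of them
\begin{equation}\label{post}
E[\bK(C)\mid\pi]=\frac{\sum_{u\neq v}s_{uv}s_{uv}^{\top}+(2k-a_0)\sum_{l=1}^Q(a_l-a_{l-1})c_lc_l^{\top}}{(k-a_0)(k+1-a_0)} .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{cascade}]
We construct a random nested pattern on the positive integers. For $1\leq l<Q$, split each block of $\mathcal P_{l-1}$ independently by the following rule. When the block already has $b\geq1$ elements, its next element joins an existing child of size $b'$ with probability $(b'-a_l)/(b-a_{l-1})$, and otherwise starts a new child. This is the Chinese restaurant process with parameters $(a_l,-a_{l-1})$, and it produces an exchangeable partition (Pitman (2006), Theorem~3.2). Order all children by independent uniform labels. The resulting infinite pattern is exchangeable, and every finite nested pattern has positive probability.

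An exchangeable linear order has the same law as the order of independent uniform variables. So, in each coordinate, the normalized ranks of the elements converge to independent uniform variables that reproduce the order. The vectors formed by these limits are exchangeable. By de Finetti's theorem they are a sample from a random law $C$, and $C$ is a copula by the law of large numbers. Consequently,
$$
E[\bK(C)\mid\pi]=E[s_{k+1,k+2}s_{k+1,k+2}^{\top}\mid\pi].
$$

Suppose that the first $k$ elements occupy blocks of $\mathcal P_l$ of sizes $b_1,\ldots,b_L$. The probabilities in the rule telescope, so the next element joins the $j$th of these blocks with probability $(b_j-a_l)/(k-a_0)$. Hence the conditional probability that $k+1$ and $k+2$ share a block of $\mathcal P_l$ is
$$
\frac{\sum_j(b_j-a_l)(b_j+1-a_l)+(La_l-a_0)(1-a_l)}{(k-a_0)(k+1-a_0)}
=\frac{\sum_jb_j(b_j-1)+(1-a_l)(2k-a_0)}{(k-a_0)(k+1-a_0)}.
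$$
This formula also holds for $l=0$ and $l=Q$. The difference between its values at $l-1$ and $l$ is the conditional probability that $s_{k+1,k+2}=\pm c_l$. This gives (\ref{post}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thK}]
We use (\ref{dom}) with $M=n$ and $\delta=\bK_n$. By continuity, $\bar\theta=\bK(P)$. Call an outcome nested if its pattern within each cube is nested. Let $I$ be a set of cubes, minimal under inclusion, such that $\bar g\neq0$ at some nested outcome occupying exactly the cubes of $I$. Such a set exists, since $\bar g\neq0$ when $\iota=(1,\ldots,n)$. Put $m=|I|$ and $c_{ij}=\sgn(z_i-z_j)$. For $p$ supported on $I$,
$$
\bK(P)=\sum_{i\neq j}p_ip_jc_{ij}c_{ij}^{\top}+\sum_ip_i^2\,\bK(C_i).
$$

Let $0<\varepsilon<1/m$ and $a=1/m-\varepsilon$. Choose the copulas $C_i$ $(i\in I)$ independently as in Proposition~\ref{cascade}. For $C_i$ take $a_0=a$ and
$$
a_l-a_{l-1}=a\cdot\#\{j\in I\setminus\{i\}:c_{ij}=\pm c_l\}+\frac{m\varepsilon}{Q}.
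$$
These increments are positive, and $a_Q=ma+m\varepsilon=1$. Independently, give $p$ the improper prior $\prod_{i\in I}p_i^{-a-1}\,dp$ on the simplex. For $m=1$ this is understood as a unit mass.

Only nested outcomes occur, and $\bar g$ vanishes on those that miss a cube of $I$. Every other nested outcome $\omega$ in these cubes has counts $k_i\geq1>a$, so its marginal mass $h_\varepsilon(\omega)$ is finite and positive. Given $\omega$, the vector $p$ and the copulas $C_i$ are independent, and $p$ has the Dirichlet distribution with parameters $k_i-a$. By (\ref{post}),
\begin{align*}
(n-ma)(n+1-ma)\,E[\bK(P)\mid\omega]
&=\sum_{i\neq j}\big[(k_i-a)(k_j-a)+a(2k_i-a)\big]c_{ij}c_{ij}^{\top}\\
&\quad+\sum_{u\neq v,\ \iota_u=\iota_v}s_{uv}s_{uv}^{\top}+O(\varepsilon),
\end{align*}
where the implied constant depends only on $n$ and $d$. The expression in brackets equals $k_ik_j+a(k_i-k_j)$, and its second term cancels in the sum. So the right side is $n(n-1)\bK_n+O(\varepsilon)$. Since $ma=1-m\varepsilon$, we get
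$$
E[\bK(P)\mid\omega]=\bK_n+O(\varepsilon).
$$
Integrating (\ref{dom}) against the prior now gives
$$
\sum_\omega h_\varepsilon(\omega)\big[\|\bar g(\omega)\|^2-O(\varepsilon)\|\bar g(\omega)\|\big]\leq0 .
$$
The sum runs over a finite set that does not depend on $\varepsilon$, and $\bar g$ does not vanish identically on this set. For small $\varepsilon$, every term with $\bar g(\omega)\neq0$ is positive. This contradiction proves the theorem.
\end{proof}

\section*{References}
{\small
\begin{description}

\item Brown, L.D. (1981).\ A complete class theorem for statistical problems with finite sample spaces, {\it Ann. Statist.}, {\bf 9}, 1289--1300.

\item Brown, L.D. (1988).\ Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs, {\it Ann. Statist.}, {\bf 16}, 1567--1593.

\item Cohen, M.P., Kuo, L. (1985).\ The admissibility of the empirical distribution function, {\it Ann. Statist.}, {\bf 13}, 262--271.

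\item Durbin, J., Stuart, A. (1951).\ Inversions and rank correlation coefficients, {\it J. Roy. Statist. Soc.}, Ser. B, {\bf 13}, 303--309.

\item Graham, R.L., Rothschild, B.L., Spencer, J.H. (1990).\ {\it Ramsey Theory}, Second edition, Wiley, New York.

\item Gutmann, S. (1982).\ Stein's paradox is impossible in problems with finite sample space, {\it Ann. Statist.}, {\bf 10}, 1017--1020.

\item Hsuan, F.C. (1979).\ A stepwise Bayesian procedure, {\it Ann. Statist.}, {\bf 7}, 860--868.

\item Koike, T., Hofert, M. (2020).\ Comparison of correlation-based measures of concordance in terms of asymptotic variance, arXiv:2006.13975.

\item Meeden, G., Ghosh, M., Vardeman, S. (1985).\ Some admissible nonparametric and related finite population sampling estimators, {\it Ann. Statist.}, {\bf 13}, 811--817.

\item Moran, S., Snir, M., Manber, U. (1985).\ Applications of Ramsey's theorem to decision tree complexity, {\it J. ACM}, {\bf 32}, 938--949.

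\item Pinelis, I. (2022).\ Asymptotic relative efficiency of the Kendall and Spearman correlation statistics, arXiv:2208.01790.

\item Pitman, J. (2006).\ {\it Combinatorial Stochastic Processes}, Lecture Notes in Mathematics, {\bf 1875}, Springer.

\item Ruelle, D. (1987).\ A mathematical reformulation of Derrida's REM and GREM, {\it Comm. Math. Phys.}, {\bf 108}, 225--239.

\item Stein, C. (1956).\ Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 197--206.

\item Stepanov, A. (2025a).\ Comparison of correlation coefficients, {\it Sankhya A}, {\bf 87}, 191--218.

\item Stepanov, A. (2025b).\ On rank correlation coefficients, arXiv:2506.06056.

\item Wang, R., Zhang, Z. (2026).\ The exact dimensional threshold for Spearman rank-correlation compatibility, arXiv:2609.16278.

\item Xu, W., Hou, Y., Hung, Y.S., Zou, Y. (2013).\ A comparative analysis of Spearman's rho and Kendall's tau in normal and contaminated normal models, {\it Signal Processing}, {\bf 93}, 261--276.

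\item Yu, Q., Chow, M.S. (1991).\ Minimaxity of the empirical distribution function in invariant estimation, {\it Ann. Statist.}, {\bf 19}, 935--951.

\item Yu, Q., Govindarajulu, Z. (1995).\ Admissibility and minimaxity of the UMVU estimator of $P\{X<Y\}$, {\it Ann. Statist.}, {\bf 23}, 598--607.

\end{description}
}

\end{document}
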